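\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\LR}{\leqslant_{LR}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{\textsf{The Computational Content of Ekeland's Variational Principle for Convex Functions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which oracles compute, not necessarily uniformly, the points supplied by Ekeland's principle for computable convex functions that are bounded below. On Hilbert space, an oracle computable from the halting problem does so for every such function if and only if it is almost everywhere dominating. On a computable Banach space, computable points always suffice if and only if the space is locally compact. On a superreflexive one, a solution can always be found that does not compute a prescribed noncomputable set.
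\end{abstract}

\section{Introduction}

This paper\footnote{MSC Classifications: 03D78, 03D32, 03F60, 03B30, 49J52\par Keywords: Ekeland, convex function, almost everywhere domination, superreflexive} is set in computable analysis \cite{PR,Wei}. We reason with classical logic, and ask what information is needed to compute the objects whose existence a theorem asserts. Negative answers also limit Bishop-style constructive analysis (\textbf{BISH} \cite{BB}), since its theorems have a recursive interpretation.

Our subject is the convex case of the \textsc{Ekeland Variational Principle (EVP)} \cite{Ek}:

\begin{quote}
If $f$ is a continuous real function, bounded below, on a Banach space $X$, then for each $x_0\in X$ and each $c>0$ some $v\in X$ satisfies
\begin{gather}
f(v)+c\|v-x_0\|\leq f(x_0),\label{e1}\\
f(v)\leq f(x)+c\|x-v\|\quad\text{for all }x\in X.\label{e2}
\end{gather}
\end{quote}

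\noindent
We call $v$ a \textsc{$c$-Ekeland point} if it satisfies (\ref{e2}). For convex $f$ this says that the subdifferential $\partial f(v)$ contains a functional of norm at most $c$.

Bridges \cite{Br} proves a version of EVP in \textbf{BISH} for continuous functions that have an infimum. His space is a locally compact metric space, and an arbitrary $\varepsilon>0$ is added to the right side of (\ref{e2}). But the principle is valued chiefly as a substitute for compactness, so one wants to know what exact Ekeland points cost in infinite dimensions. Two neighbouring problems are as hard as the halting problem $\emptyset'$. Fern\'andez-Duque, Shafer, and Yokoyama \cite{FSY} showed that the existence of Ekeland points for continuous functions on complete separable metric spaces is equivalent to arithmetical comprehension, $\mathsf{ACA}_0$. Neumann \cite{Neu} showed that finding fixed points of nonexpansive maps of the Hilbert ball is equivalent to taking limits.

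For convex functions on Hilbert space the answer is different, and comes from measure theory. An oracle $A$ is \textsc{almost everywhere (a.e.) dominating} if, for almost every $Z\in2^{\N}$, each $Z$-computable function is dominated by an $A$-computable one. Dobrinen and Simpson \cite{DS} introduced this notion to study the regularity of Lebesgue measure; it holds exactly when every $\Pi^0_2$ subset of $2^{\N}$ contains a $\Sigma^0_2(A)$ set of the same measure \cite{DS,KMS}. Our main result (Theorem \ref{hilbert} below) is that
\begin{quote}
\emph{an oracle $A\leq_T\emptyset'$ computes solutions of EVP for all computable convex functions on $\ell^2$ that are bounded below if and only if $A$ is a.e.\ dominating.}
\end{quote}
Domination is necessary for all oracles, and a single differentiable Lipschitz function with infimum $0$ witnesses this. For oracles not below $\emptyset'$ we prove sufficiency under a stronger hypothesis, and we do not decide whether domination alone is enough there.

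Two further theorems deal with other spaces. Theorem \ref{compact} shows that, among computable Banach spaces, the local compactness assumed in \cite{Br} is exactly the condition under which the convex EVP always has computable solutions. Theorem \ref{super} shows that in a superreflexive space the solutions need not compute any prescribed noncomputable set, whereas in $c_0$, $\ell^1$, $L^1[0,1]$, and $C[0,1]$ they can be made to compute $\emptyset'$. It follows that the EVP for convex Lipschitz functions on $\ell^2$ is strictly weaker than $\mathsf{ACA}_0$ and incomparable with weak K\"onig's lemma.

For background we refer to \cite{Ph} on convex functions, \cite{NiesB} on computability, and \cite{Sim} on reverse mathematics. All Banach spaces are real. A \textsc{computable Banach space} $X$ comes with a sequence $(e_n)_{n\geq0}$ in its unit ball whose finite rational combinations, the \textsc{rational points}, are dense and have uniformly computable norms. A \textsc{rational ball} is an open ball $B(x,r)$ with $x$ and $r$ rational. An oracle \textsc{computes} $x\in X$ if it computes, for each $n$, a rational point within $2^{-n}$ of $x$. A mapping on $X$ is \textsc{computable} if an algorithm converts such approximations to any $x\in X$ into approximations to its value; it is then continuous. We do not require the norm of a computable linear functional to be computable. We say that

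\begin{itemize}
\item[$\blacktriangleright$] $f:X\to\R$ is an \textsc{instance} if it is computable, convex, and bounded below;
\item[$\blacktriangleright$] an instance is \textsc{regular} if it is Lipschitz and G\^ateaux differentiable, with infimum $0$;
\item[$\blacktriangleright$] $A$ \textsc{solves} $f$ if, for each $c>0$ and each computable $x_0$, it computes a point satisfying (\ref{e1}) and (\ref{e2}). The algorithm may depend on $f$, $c$, and $x_0$.
\end{itemize}

Fix a universal prefix-free oracle machine $M$, and put
\[
\m^A(n)=\sum\{2^{-|\tau|}:M^A(\tau)=n\}.
\]
This function is positive, has sum at most $1$, and is lower semicomputable in $A$. Every nonnegative summable function that is lower semicomputable in $A$ is $O(\m^A)$. We write $Z\LR A$ if $\m^Z=O(\m^A)$.\footnote{The usual definition is that every $A$-random sequence is $Z$-random. The two agree by \cite[Cor.\ 2.7]{KMS} and the coding theorem.} By a theorem of Kjos-Hanssen, Miller, and Solomon \cite[Cor.\ 3.3]{KMS}, building on \cite{BKLS,KH},
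\begin{equation}
A\text{ is a.e.\ dominating}\iff\emptyset'\LR A.\label{lr}
\end{equation}
Finally, $A$ is \textsc{high} if $\emptyset''\leq_TA'$, and $\varphi_e$ is the $e$th partial computable function.

\section{Subgradients and Smoothing}

Let $g$ be a G\^ateaux differentiable instance. As $s$ decreases to $0$, the quotients $(g(z)-g(z-su))/s$ and $(g(z+su)-g(z))/s$ approach $g'(z)(u)$ from below and above. So $g'(z)(u)$ is computable from $z$ and $u$. In particular, $g'$ is continuous into the weak$^*$ topology, and $\|g'\|$ is lower semicontinuous. It is also locally bounded, since $g$ is locally Lipschitz.

We first reduce everything to this differentiable case, by an infimal convolution over a compact set.

\begin{proposition}\label{smooth}
For each instance $f$ on $X$ there are a G\^ateaux differentiable instance $g$ and a computable map $\Theta:X\to X$ such that $z\mapsto(\Theta z,g'(z))$ maps $X$ onto the graph of $\partial f$. Moreover $\inf g=\inf f$, and $g$ is Lipschitz if $f$ is.
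\end{proposition}

\begin{proof}
Let $h(s)=1-\sqrt{1-s^2}$ and $Q=[-1,1]^{\N}$. For $t\in Q$ put $St=\sum2^{-n}t_ne_n$ and $H(t)=\sum2^{-n}h(t_n)$, and define
\[
g(z)=\min_{t\in Q}\big(f(z+St)+H(t)\big).
\]
Then $g$ is convex, and it is computable because $Q$ is computably compact. The last sentence of the statement is clear.

Let $t$ be any minimiser for $z$, let $\psi$ be any member of the nonempty set $\partial g(z)$, and put $x=z+St$. Since $f(y)+H(s)\geq g(y-Ss)$, we have
\begin{equation}
f(y)+H(s)\geq f(x)+H(t)+\psi(y-x)-\psi(Ss-St)\quad(y\in X,\ s\in Q).\label{sm}
\end{equation}
Taking $s=t$ gives $\psi\in\partial f(x)$. Taking $y=x$ shows that $-\psi(e_n)$ is a subgradient of $h$ at $t_n$. As $h$ has infinite slope at $\pm1$, it follows that
\begin{equation}
|t_n|<1\quad\text{and}\quad h'(t_n)=-\psi(e_n).\label{sm2}
\end{equation}
Now $h'$ is a bijection of $(-1,1)$ onto $\R$, so both $\psi$ and $t$ are unique. The uniqueness of $\psi$ makes $g$ G\^ateaux differentiable. The unique minimiser $t$ is computable from $z$, and hence so is $\Theta z\equiv z+St$.

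Conversely, given $\psi\in\partial f(x)$, define $t$ by (\ref{sm2}) and put $z=x-St$. Then (\ref{sm}) holds. Substituting $y=z'+Ss$ in it, we see that $t$ is the minimiser for $z$ and that $g(z')\geq g(z)+\psi(z'-z)$ for all $z'$. Thus $(\Theta z,g'(z))=(x,\psi)$.
\end{proof}

\begin{corollary}\label{local}
With $f,g,\Theta$ as above, suppose that $x_0$ is not a $c$-Ekeland point of $f$. Then there is an open set $U$ with $\inf_U\|g'\|<c$, such that $v=\Theta z$ satisfies \emph{(\ref{e1})} and \emph{(\ref{e2})} whenever $z\in U$ and $\|g'(z)\|<c$.
\end{corollary}

\begin{proof}
The open set $O=\{x:f(x)+c\|x-x_0\|<f(x_0)\}$ contains a point $x_1$. For $c/2\leq c'<c$, the classical EVP gives a $c'$-Ekeland point $y$ with $f(y)+c'\|y-x_1\|\leq f(x_1)$. Then $\|y-x_1\|\leq2(f(x_1)-\inf f)/c$, so $y\in O$ if $c'$ is close enough to $c$. Take $U=\Theta^{-1}(O)$.
\end{proof}

If $x_0$ is a $c$-Ekeland point, we can take $v=x_0$. So for our positive results it is enough to find points of small gradient in an open set known to contain one. We shall use the following form of the Br\o ndsted--Rockafellar theorem \cite{BR}.

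\begin{proposition}\label{br}
Let $g$ be a G\^ateaux differentiable instance with $\|g'\|\leq L$ on $B(x,\delta)$, and let $\psi$ be a convex combination of values of $g'$ on that ball. For each $\theta>0$ there exists $y$ with $\|y-x\|\leq2L\delta/\theta$ and $\|g'(y)-\psi\|\leq\theta$.
\end{proposition}

\begin{proof}
For $z\in B(x,\delta)$ and $u\in X$,
\[
g(u)\geq g(z)+g'(z)(u-z)\geq g(x)+g'(z)(u-x)-2L\delta.
\]
Averaging, we find that $x$ minimises $g-\psi$ to within $2L\delta$. Apply the classical EVP to $g-\psi$, with initial point $x$ and constant $\theta$.
\end{proof}

Our counterexamples will be \textsc{envelopes}: functions on a space $Y$ of the form
\[
f(y)=\max\{\psi(y)+a:(\psi,a)\in K\},
\]
with $K\subset Y^*\times\R$ nonempty, convex, and weak$^*$ compact. An envelope is Lipschitz. By the separation theorem, each continuous affine minorant of $f$ lies below a member of $K$ with the same linear part. Hence $\partial f(y)$ consists of the first components of the pairs at which the maximum is attained.

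\begin{proposition}\label{regular}
Let $\chi$ be a computable functional on $X$, let $e$ be a computable point with $\chi(e)=1$, and present $Y=\ker\chi$ by suitable rational multiples of the vectors $e_n-\chi(e_n)e$. If an instance $f$ on $Y$ is an envelope, then there is a regular instance $g$ on $X$ with this property: every oracle that computes a $c$-Ekeland point of $g$ computes a point $v\in Y$ and a functional $\psi\in\partial f(v)$ with $\|\psi\|\leq c$.
\end{proposition}

\begin{proof}
Adding an integer to $f$, we may assume that $f\geq0$ and that $a\geq0$ on $K$. Let $q(\tau)=\log(1+\exp\tau)$, and for $y\in Y$ put
\[
F(y+\tau e)=q(\tau)f\big(y/q(\tau)\big)=\max_{(\psi,a)\in K}\big(\psi(y)+aq(\tau)\big).
\]
Then $F$ is computable, convex, Lipschitz, and nonnegative, and $F(\tau e)\to0$ as $\tau\to-\infty$. A subgradient of $F$ at $y+\tau e$ restricts on $Y$ to a subgradient of $f$ at $y/q(\tau)$. Now apply Proposition \ref{smooth} to $F$.
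\end{proof}

\section{Games and the EVP in Hilbert Space}

We begin with the lower bound.

\begin{proposition}\label{lower}
There is a regular instance on $\ell^2$ such that every oracle computing one of its $\frac12$-Ekeland points is a.e.\ dominating.
\end{proposition}

\begin{proof}
Enumerate, without repetition, the triples $(\sigma_j,\tau_j,n_j)$ such that $M$ with oracle string $\sigma_j$ and input $\tau_j$ outputs $n_j$ with use exactly $|\sigma_j|$, and every position at which $\sigma_j$ is $1$ belongs to $\emptyset'$. Call $j$ \emph{true} if $\sigma_j$ is an initial segment of $\emptyset'$, and \emph{false} otherwise. Put $w_j=2^{-|\tau_j|-1}$. Since $M$ is prefix-free, the true indices have total weight at most $\frac12$.

The false indices are computably enumerable (c.e.). Enumerate at most one at each stage, and let $t(j)$ be the stage at which $j$ appears. For $x\in\ell^2$ let $\chi_j(x)$ be the $t(j)$th coordinate of $x$ if $j$ is false, and $0$ if $j$ is true. These functionals have norm at most $1$ and can be evaluated on finitely supported vectors, so they are uniformly computable. Define the nonnegative envelope
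\[
f(x)=\max\Big\{\sum_jb_j\big(2^{-j}-\chi_j(x)\big):0\leq b_j\leq\sqrt{w_j},\ \sum_jb_j^2\leq1\Big\}.
\]
For a rational point $x$ we can find arbitrarily large $N$ such that $\chi_j(x)=0$ for all $j>N$. Restricting to $j\leq N$ then changes the maximum by at most $2^{-N}$. As $f$ is Lipschitz, it is therefore computable.

Suppose that $A$ computes $v$, and that $\psi\in\partial f(v)$ has norm at most $\frac12$. Then $\psi=-\sum b_j\chi_j$ for some $b$ attaining the maximum at $v$. The $\chi_j$ with $j$ false are orthonormal, so $\sum b_j^2\leq\frac14+\frac12<1$. Consequently $b_j=\sqrt{w_j}$ for each $j$ in
\[
J=\{j:\chi_j(v)<2^{-j}\},
\]
since otherwise a small increase in $b_j$ would increase the sum. Thus $\sum_{j\in J}w_j<1$. The set $J$ is c.e.\ in $A$ and contains every true index. So
\[
n\mapsto\sum\{w_j:j\in J,\ n_j=n\}
\]
is summable, lower semicomputable in $A$, and at least $\frac12\m^{\emptyset'}(n)$. Hence $\emptyset'\LR A$. The result follows from (\ref{lr}) and Proposition \ref{regular}, applied to a coordinate hyperplane of $\ell^2$.
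\end{proof}

The upper bound rests on a statement about guessing. A \textsc{game} is an algorithm that makes a sequence of offers $(\pi,w)$, each consisting of a $\Pi^0_1$ sentence $\pi$ and a rational weight $w\geq0$. Each offer is accepted or rejected, and the next may depend on all earlier replies. The only rule is that a true sentence must be accepted. A \textsc{play} is a finite or infinite sequence of replies obeying this rule, and the algorithm must produce a new offer after every finite play. The game is \textsc{bounded} by a number if, in every play, the total weight of the true offers is at most that number. The \textsc{error} of a play is the total weight of the false offers that it accepts.

The nesting in the next proof adapts the golden run method of Nies \cite{Nies}; see \cite{BS} for an account of that method by games.\footnote{Turetsky \cite{Tur} interprets the main lemma of the golden run as saying that $K$-trivial sets obey subadditive adaptive cost functions, with finite total cost. We need the error to be small. This does not follow by correcting finitely many replies, because a corrected reply changes all later offers.}

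\begin{proposition}\label{game}
If $A\oplus\emptyset'\LR A$, then for each $\eta>0$ every bounded game has an $A$-computable infinite play with error at most $\eta$.
\end{proposition}

\begin{proof}
Suppose that a game $\Gamma$ is a counterexample. We may assume that it is bounded by $1$ and that $\eta$ is rational. Put $r=1+\eta$. Say that a game \emph{forces} $R$ if, in each $A$-computable infinite play, the total accepted weight is at least $R$ after finitely many moves. Uniformly in $k\geq1$, we construct a game $\Gamma_k$ that is bounded by $1$ and forces $r^k$.

The game $\Gamma_1$ follows $\Gamma$, and after $n$ moves spends $n$ steps trying to refute each accepted sentence. Suppose that the sentences so refuted come to have total weight greater than $\eta$, and let $W$ be the total weight accepted by then. At that point $\Gamma_1$ offers a true sentence with weight $\max\{0,r-W\}$, and afterwards only true sentences with weight $0$. The earlier true offers have weight at most $\min\{1,W-\eta\}$, so $\Gamma_1$ is bounded by $1$. Every $A$-computable infinite play reaches that point, for otherwise it would be a play of $\Gamma$ with error at most $\eta$. So $\Gamma_1$ forces $r$.

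The game $\Gamma_{k+1}$ simulates an outer copy of $\Gamma_1$. For each outer offer $(\pi,w)$ it starts a fresh inner copy of $\Gamma_k$, and presents each inner offer $(\pi',w')$ as $(\pi\wedge\pi',ww')$.
\begin{itemize}
\item[$\bullet$] An acceptance is passed to the inner game. Once the inner accepted weight is at least $r^k$, the inner game is stopped and the outer offer is accepted.
\item[$\bullet$] After a rejection, we search until $\pi$ or $\pi'$ is refuted. In the first case the inner game is stopped and the outer offer is rejected. In the second the rejection is passed to the inner game.
\end{itemize}
All the simulated replies obey the rule. The true offers arising from $(\pi,w)$ have total weight at most $w$, and there are none unless $\pi$ is true. So $\Gamma_{k+1}$ is bounded by $1$. In an $A$-computable infinite play no inner game runs for ever, since $\Gamma_k$ forces $r^k$. The outer play is therefore infinite and $A$-computable, and its accepted weight reaches $r$. Each accepted outer offer of weight $w$ accounts for accepted weight at least $wr^k$. So $\Gamma_{k+1}$ forces $r^{k+1}$.

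Now use $A$ to play each $\Gamma_k$ as follows. Given the $n$th offer $(\pi,w)$, wait until either we see that $\m^A(\langle k,n\rangle)>k^{-3}w$, and accept, or we refute $\pi$, and reject. Let $\mu(\langle k,n\rangle)=k^{-2}w$ if this offer is made and is true, and let $\mu$ be $0$ elsewhere. Then $\mu$ is lower semicomputable in $A\oplus\emptyset'$, with sum at most $\sum k^{-2}$. By hypothesis, $\mu\leq C\m^A$ for some constant $C$. For $k>C$ every wait therefore ends, and we obtain an $A$-computable infinite play of $\Gamma_k$. Its accepted weight is at most $k^3\sum_n\m^A(\langle k,n\rangle)\leq k^3$. Hence $r^k\leq k^3$ for all large $k$, which is false.
\end{proof}

We now turn the search for a small gradient into a bounded game. The difficulty is that an upper bound on the norm of a gradient cannot be verified in finite time. A lower bound on the \emph{variance} of several gradients can be. If these gradients lie in a ball of squared radius $V$ and have variance nearly $V$, then their mean is near the centre of the ball.

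\begin{proposition}\label{upper}
Suppose that $A\oplus\emptyset'\LR A$. Let $g$ be a G\^ateaux differentiable instance on $\ell^2$, and $U$ an open set with $\inf_U\|g'\|<c$. Then $A$ computes a point $v\in U$ with $\|g'(v)\|<c$.
\end{proposition}

\begin{proof}
Write $G(z)\in\ell^2$ for the gradient of $g$ at $z$, and fix $y_0\in U$ with $\|G(y_0)\|<c$. Shrinking $U$ around $y_0$, we may assume that $\|G\|\leq L$ on $U$ for some integer $L\geq1$. Choose a rational $\eta\in(0,1)$ with $\|G(y_0)\|^2+6\eta<c^2$, and put $\eta_k=2^{-k-1}\eta$.

A \emph{label of level $k$} consists of a rational ball $B(x,r)$ with $r<2^{-k}$, a rational point $p$, a rational $V\geq0$, and rational points $z_1,\dots,z_n$, such that, with $b=\frac1n\sum_lG(z_l)$,
\begin{itemize}
\item[(a)] each $z_l$ lies in $B(x,\delta)$, where $\delta=\eta_kr/(9L^2)$;
\item[(b)] $\frac1n\sum_l\|G(z_l)-b\|^2>V-\eta_k$.
\end{itemize}
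The coordinates of $G(z)$ are computable from $z$, so the labels form a c.e.\ set. A label is \emph{true} if
\begin{itemize}
\item[(c)] $\|G(z)-p\|^2\leq V$ and $\langle G(z)-p,p\rangle\leq\eta_k$ for all $z\in B(x,r)$.
\end{itemize}
These inequalities define a closed set of $z$, so it suffices to test rational $z$. Thus (c) is a $\Pi^0_1$ sentence. A \emph{successor} of the label is a label of level $k+1$, with data $x',r',p',\dots$, such that
\[
\|x'-x\|+r'<r\quad\text{and}\quad\|p'\|^2<\|b\|^2+\eta_k.
\]
This relation is also c.e.

\smallskip
\emph{Step 1: if $W$ is open, $y\in W$, and $\|G(y)\|^2<\beta$, then for each $k$ there is a true label of level $k$ whose closed ball lies in $W$ and for which $\|p\|^2<\beta$.} Let
\[
d=\inf_{s>0}\ \sup_{z\in B(y,s)}\|G(z)-G(y)\|,
\]
and choose a rational $V$ with $d^2<V<d^2+\eta_k$. Choose a rational point $p$ so close to $G(y)$ that
\[
\|p\|^2<\beta,\qquad d+\|G(y)-p\|<\sqrt V,\qquad\langle G(y)-p,p\rangle<\eta_k.
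\]
Then the inequalities in (c) hold on some ball $B(y,2r)\subset W$ with $r<2^{-k}$ rational. Let $\delta$ be as in (a), and take a rational point $x$ with $y\in B(x,\delta)$.

There are points $y^m\to y$ with $\|G(y^m)-G(y)\|\to d$, and the vectors $G(y^m)-G(y)$ tend weakly to $0$. So for any $n$ we can select terms $z_1,\dots,z_n$ of this sequence, lying in $B(x,\delta)$, for which all the numbers $\|G(z_l)-G(z_{l'})\|^2$ with $l\neq l'$ are as close as we please to $2d^2$. The left side of (b) equals
\[
\frac1{2n^2}\sum_{l,l'}\|G(z_l)-G(z_{l'})\|^2,
\]
and is thus as close as we please to $d^2(n-1)/n$. For large $n$ this gives (b). By lower semicontinuity, (a) and (b) persist when the $z_l$ are replaced by nearby rational points.

\smallskip
\emph{Step 2: every label whose ball lies in $U$ has a true successor.} Proposition \ref{br}, with $\theta=\eta_k/(4L)$, gives $y$ such that $\|y-x\|\leq8r/9$ and $\|G(y)-b\|\leq\theta$. Then
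\[
\|G(y)\|^2\leq\|b\|^2+2L\theta<\|b\|^2+\eta_k,
\]
and Step 1 applies with $W=B(x,r)$.

\smallskip
\emph{Step 3: the game.} By Step 1, fix a true label $P_0$ of level $0$ whose closed ball lies in $U$ and for which $\|p_0\|^2<\|G(y_0)\|^2+\eta$. Here and below $p_k,V_k,b_k$ belong to the label $P_k$. Once $P_k$ is determined, the game enumerates its successors $P$ and offers in turn the sentences ``$P$ is true'', each with weight $\max\{0,V_k-V\}$, where $V$ belongs to $P$. The first successor to be accepted becomes $P_{k+1}$. By Step 2 the game never runs out of offers, and each infinite play determines an infinite sequence $(P_k)$. The weight of $P_k$ is $w_k=\max\{0,V_{k-1}-V_k\}$.

Suppose that $P_i$ is true and $k\geq i$. The points $z_l$ of $P_k$ lie in the ball of $P_i$. So, by (c) for $P_i$ and (b) for $P_k$,
\begin{equation}
V_i\geq\frac1n\sum_l\|G(z_l)-p_i\|^2>V_k-\eta_k+\|b_k-p_i\|^2.\label{var}
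\end{equation}
In particular, $V_k\leq V_i+\eta_i$ for all $k\geq i$. If $P_k$ is the first true label after $P_i$, it follows that $w_k\leq V_i+\eta_i-V_k$. These bounds telescope. Since every true offer must be accepted, the game is bounded by $V_0+\eta$.

\smallskip
\emph{Step 4: the point.} By Proposition \ref{game}, $A$ computes an infinite play with error at most $\eta$. The balls of its labels shrink to an $A$-computable point $v\in U$. Given $k$, let $P_i$ be the last true label with $i\leq k$. By (c) we have $\langle b_k-p_i,p_i\rangle\leq\eta_i$. Together with (\ref{var}), this gives
\[
\|b_k\|^2\leq\|p_i\|^2+3\eta_i+V_i-V_k\leq\|p_i\|^2+3\eta_i+\sum_{i<j\leq k}w_j.
\]
Each $w_j$ in this sum is the weight of an accepted false offer. If $i>0$, then $\|p_i\|^2<\|b_{i-1}\|^2+\eta_{i-1}$, and we can repeat the estimate with $i-1$ in place of $k$. As $\sum\eta_i=\eta$, we arrive at
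\[
\|b_k\|^2\leq\|p_0\|^2+4\eta+\eta<\|G(y_0)\|^2+6\eta.
\]
Finally, $b_k\to G(v)$ weakly, because $b_k$ is an average of gradients at points tending to $v$. Hence $\|G(v)\|^2\leq\|G(y_0)\|^2+6\eta<c^2$.
\end{proof}

We can now assemble the main theorem.

\begin{theorem}\label{hilbert}
For every oracle $A$, each of the following conditions implies the next.
\begin{itemize}
\item[\emph{(i)}] $A\oplus\emptyset'\LR A$.
\item[\emph{(ii)}] $A$ solves every instance on $\ell^2$.
\item[\emph{(iii)}] $A$ computes a $\frac12$-Ekeland point of every regular instance on $\ell^2$.
\item[\emph{(iv)}] $A$ is a.e.\ dominating.
\end{itemize}
If $A\leq_T\emptyset'$, then the four conditions are equivalent.
\end{theorem}

\begin{proof}
Corollary \ref{local} and Proposition \ref{upper} show that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv) by Proposition \ref{lower}. If $A\leq_T\emptyset'$, then $A\oplus\emptyset'\equiv_T\emptyset'$, so (iv) implies (i) by (\ref{lr}).
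\end{proof}

\begin{corollary}
There is a c.e.\ set $A<_T\emptyset'$ that solves every instance on $\ell^2$, and there is a high c.e.\ set that does not.
\end{corollary}

\begin{proof}
Some incomplete c.e.\ set is a.e.\ dominating \cite[Thm.\ 1.2]{CGM}, and some high c.e.\ set is not \cite{BKLS}.
\end{proof}

\section{Local Compactness and the Computable EVP}

The proof of Proposition \ref{lower} used orthogonality. To treat an arbitrary space we need two constructions, of which at least one will apply. The first is a convex form of Specker's example \cite{Sp}.

\begin{proposition}\label{code}
Let $(\chi_n)$ be a bounded, uniformly computable sequence of functionals on $Y$, such that $\chi_n(x)\to0$ at a rate computable from the rational point $x$. Suppose that every convex combination of the $\chi_n$ has norm at least $\theta>0$. Then there is an instance $f$ on $Y$, which is an envelope, such that for $c<\theta$ every oracle computing a $c$-Ekeland point of $f$ computes $\emptyset'$.
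\end{proposition}

\begin{proof}
Let $(r_n)$ be a computable sequence of rationals decreasing to $r=\sum_{j\notin\emptyset'}4^{-j}$, and put
\[
f(x)=\sup_n\big(r_n+\chi_n(x)\big).
\]
This is the envelope determined by the weak$^*$ closed convex hull of the pairs $(\chi_n,r_n)$. If $|\chi_n(x)|\leq\varepsilon$ for all $n\geq N$, then $f(x)$ is within $2\varepsilon$ of the maximum over $n\leq N$. So $f$ is computable. Since $\chi_n\to0$ pointwise, $f\geq r$. If $f(v)>r$, then near $v$ the function $f$ is the maximum of finitely many of its terms, and all its subgradients at $v$ have norm at least $\theta$. So a $c$-Ekeland point $v$ has $f(v)=r$, and $r$ computes $\emptyset'$.
\end{proof}

The proposition applies, with $\theta=1$, to $c_0$, $\ell^1$, $L^1[0,1]$, and $C[0,1]$. Take $\chi_n(x)$ to be, respectively,
\[
x_n,\qquad\sum_{k\geq n}x_k,\qquad\int_0^{1/n}x,\qquad x(1/n)-x(0).
\]

Now let $Y$ be any infinite-dimensional computable Banach space. Put $\varepsilon_t=2^{-t-2}$ and $\kappa_t=\prod_{s<t}(1+\varepsilon_s)$, so that $1\leq\kappa_t<2$. There is a computable, linearly independent sequence $y_0,u_0,y_1,u_1,\dots$ with dense span, such that $\|u_t\|=1$ and
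\begin{equation}
\|x\|\leq(1+\varepsilon_t)\|x+\lambda u_t\|\qquad(x\in E_t,\ \lambda\in\R),\label{mazur}
\end{equation}
where $E_t$ is the span of the terms preceding $u_t$. To obtain it, list the rational points with each occurring infinitely often, and take $y_t$ within $2^{-t}$ of the $t$th of them and outside the span of the earlier terms. By Mazur's lemma \cite[Lemma 1.a.6]{LT}, some unit vector $u$ satisfies
\[
(1+\varepsilon_t)\min\{\|x+\lambda u\|:x\in E_t,\ \|x\|=1,\ |\lambda|\leq2\}>1.
\]
This condition is open and semidecidable, and implies (\ref{mazur}). So $u_t$ can be found by a search among normalised rational points.

From (\ref{mazur}) we get $|\lambda|\leq2(1+\varepsilon_t)\|x+\lambda u_t\|$. The Hahn--Banach theorem now gives:

\begin{quote}
(E) For each $\beta\in\R$, each $\psi\in E_t^*$ extends to a functional on $E_{t+1}$ with value $\beta$ at $u_t$ and norm at most $(1+\varepsilon_t)(\|\psi\|+2|\beta|)$.
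\end{quote}

\noindent
The norm of $E_{t+1}^*$ is computable. So if we allow an extra $2^{-t}$ in the bound, we can compute such an extension from $\psi$ and $\beta$, by searching for a rational value at $y_{t+1}$.

\begin{proposition}\label{high}
There is an instance $f$ on $Y$, which is an envelope, with the following property. If $A$ computes $v$, and some $\psi\in\partial f(v)$ satisfies $\|\psi\|\leq\frac14$ and $\psi(u_t)\to0$, then $A$ is high.
\end{proposition}

\begin{proof}
For each $e$ we run a sequence of \emph{tasks of type $e$}. Task $(e,0)$ opens at stage $e$. At a stage $t=\langle e,m\rangle\geq e$, the open task $(e,n)$ is closed if $\varphi_e(n)$ converges within $t$ steps, and then $(e,n+1)$ opens at stage $t+1$. Let $j$ range over the tasks that ever open. We regard $j$ as open at the stages $s(j)\leq t\leq t(j)$, where $s(j)$ is its opening stage and $t(j)\leq\infty$ its closing stage. At each stage $t$, exactly one task of each type $e\leq t$ is open, and at most one task is closed. Also, $\varphi_e$ is total if and only if every task of type $e$ is eventually closed. For $j$ of type $e$ put $\gamma_j=2^{-e-3}$; the sum of the $\gamma_j$ over the tasks open at any one stage is less than $\frac14$.

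Let $D$ be the set of pairs $(\psi,b)$ such that $\psi\in Y^*$, $0\leq b_j\leq\gamma_j$ for each $j$, and
\begin{gather}
\psi(u_{t(j)})=-b_j\quad\text{whenever }t(j)<\infty,\label{d1}\\
\kappa_t^{-1}\|\psi|_{E_t}\|+2\sum_{j\text{ open at }t}|b_j|\leq1\quad\text{for all }t.\label{d2}
\end{gather}
Then $D$ is convex, contains $(0,0)$, and is compact in the product of the weak$^*$ and pointwise topologies. So
\[
f(x)=\max_{(\psi,b)\in D}\Big(\psi(x)+\sum_j2^{-s(j)}b_j\Big)
\]
is a nonnegative envelope.

To see that $f$ is computable, let $D_t$ be the set of pairs consisting of $\psi\in E_t^*$ and numbers $b_j\in[0,\gamma_j]$ for $s(j)\leq t$, which satisfy (\ref{d1}) when $t(j)<t$ and satisfy (\ref{d2}) up to stage $t$. Each member of $D_t$ extends to a member of $D_{t+1}$. Indeed, give the new tasks the value $0$, and use (E) with $\beta=-b_j$ if $j$ is closed at stage $t$, and with $\beta=0$ if no task is. The first term in (\ref{d2}) then grows by at most the amount that the second loses. Thus $D$ projects onto $D_t$. For $x\in E_t$ it follows that $f(x)$ is within $2^{-t}$ of the corresponding maximum over $D_t$. In coordinates, $D_t$ is the intersection of a rational polyhedron containing $0$ with the unit ball of a computable norm. That maximum can be approximated from above by compactness, and from below because the rational points of $D_t$ with norm less than $1$ are dense in it. Since $f$ is Lipschitz, it is computable.

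Let $A,v,\psi$ be as in the statement, and choose $b$ so that $(\psi,b)$ attains the maximum at $v$. For this pair the left side of (\ref{d2}) is at most $\frac34$ for every $t$. Suppose that $j$ is closed at stage $t$ and that $b_j<\gamma_j$. Repeated use of (E) gives $\chi\in Y^*$ with $\|\chi\|\leq4$ and $\chi(u_t)=1$, vanishing on $E_t$ and at every $u_s$ with $s\neq t$. For small $\delta>0$ we stay in $D$ if we replace $\psi$ by $\psi-\delta\chi$ and $b_j$ by $b_j+\delta$. By maximality,
\[
2^{-s(j)}\leq\chi(v)\leq4\,\mathrm{dist}(v,E_t).
\]
Now $A$ computes a function $h$ with $\mathrm{dist}(v,E_{h(s)})<2^{-s-2}$ for all $s$. The last display then gives
\begin{equation}
t(j)<h(s(j)).\label{fast}
\end{equation}
Since $\psi(u_t)\to0$, (\ref{d1}) shows that all but finitely many closed tasks of each type have $b_j<\gamma_j$, and so satisfy (\ref{fast}).

At stage $t\geq e$, guess that $\varphi_e$ is total if and only if the task of type $e$ open at $t$ satisfies (\ref{fast}). These guesses are computable in $A$, and for each $e$ they are eventually correct. Hence $\emptyset''\leq_TA'$.
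\end{proof}

\begin{theorem}\label{compact}
The following are equivalent for a computable Banach space $X$.
\begin{itemize}
\item[\emph{(i)}] $X$ is locally compact, that is, finite-dimensional.
\item[\emph{(ii)}] Every instance on $X$ is solved by the empty oracle.
\item[\emph{(iii)}] Every regular instance on $X$ has a computable $c$-Ekeland point for each $c>0$.
\end{itemize}
If $X$ is infinite-dimensional and reflexive, then it carries a regular instance whose $\frac14$-Ekeland points are computed only by high oracles.
\end{theorem}

\begin{proof}
In finite dimensions $g'$ is norm continuous, so the open set $U$ of Corollary \ref{local} contains a rational point with $\|g'\|<c$. Hence (i) implies (ii), which clearly implies (iii).

Let $X$ be infinite-dimensional. Repeated use of the effective form of (E), in $X$ and with $\beta=0$, gives a nonzero computable functional on $X$. Let $Y$ be its kernel, and construct $E_t$, $u_t$, and the function $f$ of Proposition \ref{high} for $Y$.

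Suppose first that $\psi(u_t)\to0$ for every computable $\psi\in Y^*$. The empty set is not high, so there is no computable pair $(v,\psi)$ with $\psi\in\partial f(v)$ and $\|\psi\|\leq\frac14$. By Proposition \ref{regular}, (iii) fails.

Otherwise, some computable $\psi\in Y^*$ has $\theta\equiv\limsup|\psi(u_t)|>0$. By the effective form of (E), extend $\psi|_{E_n}$, uniformly in $n$, to a computable functional $\psi_n$ with $\psi_n(u_t)=0$ for all $t\geq n$ and $\|\psi_n\|\leq2(\|\psi\|+2)$. Then $\chi_n=\psi-\psi_n$ vanishes on $E_n$, and agrees with $\psi$ at $u_t$ for $t\geq n$. So $(\chi_n)$ satisfies the hypotheses of Proposition \ref{code}. By that proposition and Proposition \ref{regular}, (iii) again fails.

Finally, (\ref{mazur}) shows that $(u_t)$ is a normalised basic sequence. If $X$ is reflexive, it is therefore weakly null, and the last assertion follows from Propositions \ref{high} and \ref{regular}.
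\end{proof}

For a regular instance, any rational point $v$ with $f(v)<\varepsilon$ satisfies (\ref{e2}) up to $\varepsilon$. Theorem \ref{compact} shows that on every infinite-dimensional computable Banach space the removal of this $\varepsilon$ is recursively false, and hence cannot be carried out in \textbf{BISH}.

\section{Ladders and the EVP in Superreflexive Spaces}

A Banach space is \textsc{superreflexive} if every Banach space finitely representable in it is reflexive. Uniformly convex spaces, and in particular $L^p$ for $1<p<\infty$, are superreflexive. We need the following theorem of James \cite{Ja}: in a superreflexive space, for each $\varepsilon>0$ there is a bound on the length of the sequences $u_1,\dots,u_n$ in the unit ball such that\footnote{Otherwise an ultrapower would contain an infinite sequence of this kind. A weak cluster point would lie in the closed convex hull of every tail, and also within $\varepsilon/2$ of the convex hull of some initial segment.}
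\begin{equation}
\mathrm{dist}\big(\mathrm{conv}\{u_1,\dots,u_k\},\mathrm{conv}\{u_{k+1},\dots,u_n\}\big)\geq\varepsilon\qquad(1\leq k<n).\label{james}
\end{equation}

\begin{proposition}\label{ladder}
Let $g$ be a G\^ateaux differentiable instance on a nonzero superreflexive computable Banach space. Let $g'$ be bounded on an open set $U$, and let $a,a'$ be rationals with $\inf_U\|g'\|<a<a'$. Then there are a rational ball $U_0\subset U$ with $\inf_{U_0}\|g'\|<a$, and a c.e.\ family $\mathcal C$ of rational balls contained in $U_0$, such that
\begin{itemize}
\item[\emph{(i)}] each $y\in U_0$ with $\|g'(y)\|<a$ lies in arbitrarily small members of $\mathcal C$;
\item[\emph{(ii)}] $\inf_W\|g'\|<a'$ for each $W\in\mathcal C$.
\end{itemize}
\end{proposition}

\begin{proof}
Let the integer $L\geq a'$ bound $\|g'\|$ on $U$, and put $\theta=(a'-a)/3$. A \emph{ladder of length $N$} in a ball $W\subset U$ consists of rational points $z_1,\dots,z_N\in W$ and rational points $u_1,\dots,u_{N-1}$ of norm less than $1$, such that
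\[
g'(z_k)(u_l)>a+\theta\ \text{ if }k\leq l,\qquad g'(z_k)(u_l)<a\ \text{ if }k>l.
\]
The functional $g'(z_{k+1})$ shows that the $u_l$ satisfy (\ref{james}) with $\varepsilon=\theta/L$. So the lengths of ladders are bounded. Among the rational balls in $U$ on which $\inf\|g'\|<a$, choose $U_0$ so that the greatest length $N$ of a ladder in it is as small as possible. Let $\mathcal C$ consist of the rational balls $B(x,r)$ whose closures lie in $U_0$ and for which $B(x,\theta r/(3L))$ contains a ladder of length $N$. This family is c.e., and (i) follows from the minimality of $N$.

For (ii), take $B(x,r)\in\mathcal C$ and a ladder that witnesses its membership. Suppose that every convex combination of $g'(z_1),\dots,g'(z_N)$ has norm greater than $a+\theta$. By weak$^*$ separation, there is a rational point $u_N$ of norm less than $1$ with $g'(z_k)(u_N)>a+\theta$ for all $k\leq N$. Choose $y\in U_0$ with $\|g'(y)\|<a$. Every rational point $z_{N+1}$ close enough to $y$ satisfies $g'(z_{N+1})(u_l)<a$ for all $l\leq N$. This gives a ladder of length $N+1$ in $U_0$, which is impossible. So some convex combination has norm at most $a+\theta$. Proposition \ref{br} now gives a point within $2r/3$ of $x$ at which $\|g'\|\leq a+2\theta<a'$.
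\end{proof}

A function $d:\N\to\N$ is \textsc{diagonally noncomputable} if $d(n)\neq\varphi_n(n)$ whenever the latter is defined. The next theorem is a counterpart of the avoidance results that Cholak, Greenberg, and Miller \cite{CGM} obtained, also by forcing, for a.e.\ domination.

\begin{theorem}\label{super}
Let $f$ be an instance on a superreflexive computable Banach space, $x_0$ a computable point, $c>0$, and $C$ a noncomputable set. Then some oracle computes a point satisfying \emph{(\ref{e1})} and \emph{(\ref{e2})}, but computes neither $C$ nor a diagonally noncomputable function.
\end{theorem}

\begin{proof}
We may assume that $x_0$ is not a $c$-Ekeland point. Take $g$ and an open set $U_*$ from Corollary \ref{local}, and shrink $U_*$ so that $g'$ is bounded on it and still $\inf_{U_*}\|g'\|<c$.

A \emph{chain} is a sequence of rational balls in which the $n$th has radius less than $2^{-n}$ and contains the closure of the next. A \emph{condition} is a triple $(\sigma,U,a)$, where $\sigma$ is a finite chain beginning inside $U_*$, $U$ is an open subset of its last ball, and $\inf_U\|g'\|<a\leq c$. A condition $(\sigma',U',a')$ \emph{extends} it if $\sigma'$ extends $\sigma$, $\overline{U'}\subset U$, and $a'<a$. Every condition has an extension with a longer chain. A sequence of successive extensions, with chains of unbounded length, determines an infinite chain $A$, which computes the point $v$ common to its balls. By the lower semicontinuity of $\|g'\|$, each condition $(\sigma,U,a)$ in the sequence satisfies
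\begin{equation}
v\in U\quad\text{and}\quad\|g'(v)\|<a.\label{force}
\end{equation}

Let $(Q_n)$ be a sequence of subsets of $\N$ with no computable choice function, and $\Phi$ a Turing functional. We show that any condition $(\sigma,U,a)$ has an extension ensuring that $\Phi^A$ is not a choice function for $(Q_n)$. Choose an open $U'$ with $\overline{U'}\subset U$, and rationals $a_1,a_2$, such that $\inf_{U'}\|g'\|<a_1<a_2<a$. Apply Proposition \ref{ladder} to these, obtaining $U_0$ and $\mathcal C$. Let $\mathcal S$ be the c.e.\ set of finite chains $\tau$ extending $\sigma$ whose last ball contains the closure of some $W\in\mathcal C$.

If, for some such $\tau$ and $W$ and some $n$, $\Phi^\tau(n)$ converges to a value outside $Q_n$, pass to the condition $(\tau,W,a_2)$. Otherwise there is an $n$ such that $\Phi^\tau(n)$ diverges for all $\tau\in\mathcal S$; for if not, a search through $\mathcal S$ would compute a choice function. In that case pass to $(\sigma,U_0,a_1)$. By (\ref{force}) and Proposition \ref{ladder}(i), every initial segment of $A$ extending $\sigma$ will belong to $\mathcal S$. So $\Phi^A(n)$ diverges.

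It remains to do this in turn for every $\Phi$, both with $Q_n=\{C(n)\}$ and with $Q_n$ the set of numbers that are not the value of $\varphi_n(n)$. Then $A$ computes $\Theta v$, which satisfies (\ref{e1}) and (\ref{e2}).
\end{proof}

All our proofs relativise to an arbitrary oracle $Z$. Say that a separable Banach space \textsc{avoids cones} if, for every $Z$ that computes a presentation of it and an instance on it, every $c>0$, and every $C\not\leq_TZ$, some $A\geq_TZ$ computes a $c$-Ekeland point but not $C$.

\begin{corollary}
A Banach space is superreflexive if and only if every separable Banach space finitely representable in it avoids cones.
\end{corollary}

\begin{proof}
A space finitely representable in a superreflexive space is superreflexive, so Theorem \ref{super} gives one direction. For the other, it suffices to show that a separable nonreflexive space $Y$ does not avoid cones. The unit ball of $Y^*$ is sequentially compact in the weak$^*$ topology but not in the weak one. So $Y^*$ contains a bounded weak$^*$ null sequence that is not weakly null. Some element of $Y^{**}$ is at least $1$ along a subsequence, whose convex hull is therefore bounded away from $0$. Let $Z$ compute a presentation of $Y$, this subsequence, and its rates of convergence. By Proposition \ref{code}, relativised to $Z$, avoidance fails for $C=Z'$.
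\end{proof}

Lastly, let $\mathsf{CVP}$ be the statement, in second-order arithmetic, that every nonnegative convex Lipschitz function on $\ell^2$ has a $c$-Ekeland point for each $c>0$.

\begin{corollary}
Over $\mathsf{RCA}_0$, the statement $\mathsf{CVP}$ is strictly weaker than $\mathsf{ACA}_0$, and it neither implies nor follows from $\mathsf{WKL}_0$.
\end{corollary}

\begin{proof}
It is provable in $\mathsf{ACA}_0$ by \cite{FSY}. Convexity, a Lipschitz bound, and (\ref{e2}) can all be tested on rational points, so they have their usual meaning in an $\omega$-model. There is an $\omega$-model of $\mathsf{WKL}_0$ consisting of low sets \cite[Ch.\ VIII]{Sim}, and $\mathsf{CVP}$ fails in it by Theorem \ref{compact}.

On the other hand, suppose that $Z$ computes no diagonally noncomputable function. The proof of Theorem \ref{super} shows that each $Z$-computable instance on $\ell^2$ has a $c$-Ekeland point computable in some $A\geq_TZ$ with the same property. Iterating over all instances and all rational $c>0$, we obtain a Turing ideal that satisfies $\mathsf{CVP}$ and contains no diagonally noncomputable function. It satisfies neither $\mathsf{WKL}_0$ nor $\mathsf{ACA}_0$.
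\end{proof}

\end{document}
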